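# Hiding Distances Forces Approximate K-Isomorphism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng, Fu and Liu protect the links of a social network by publishing $k$ disjoint isomorphic graphs. We ask whether a connected network can hide the distances between individuals in an essentially different way. Call a graph *$k$-distance-secure* if every sphere contains at most a $1/k$ fraction of every automorphism orbit. Every connected graph that is $k$-secure for paths of a specified length has this property. Such a graph need not be $k$-isomorphic, as cycles show, but we prove that isomorphism is approximately necessary. If $2\le j\le k$ and $j$ divides the number of vertices, every $k$-distance-secure graph with $m$ edges is within $O\big(\frac jk\log\frac{2k}{j}\big)m$ edge edits of a disjoint union of $j$ isomorphic graphs. This is optimal up to the logarithm, and the worst-case fraction of edits tends to zero exactly when $j=o(k)$. If only deletions are allowed, $O\big(\frac jk\log j\log k\big)m$ suffice, while $O\big(\frac jk\big)m$ do not. Our method also shows that splitting a vertex-transitive graph into $j$ isomorphic parts costs at most a logarithmic factor more than splitting it into $j$ parts of equal size.

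**Keywords:** privacy preservation, link disclosure, isomorphism, automorphism, edit distance

## 1. INTRODUCTION

Removing names from a social network does not hide who is linked to whom. Cheng, Fu and Liu [3] formalized this threat as *LinkInfo* disclosure and proposed a remedy: edit the network into $k$ pairwise isomorphic subgraphs with no edges between them. The remedy is drastic, since it leaves no component with more than $1/k$ of the population. They justify it by a necessity theorem, according to which a $k$-secure graph with at most $k$ components is $k$-isomorphic.

Their definition of security concerns paths of a given length, and this leaves room for another kind of protection. A network could stay connected and make the *length* of the connection unpredictable. We ask whether this gives the publisher anything new. Can a graph hide its distances while being far from every union of isomorphic copies?

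### 1.1 Adversary knowledge

In [3] the adversary holds, for each target, a connected graph with one marked vertex, called a neighborhood attack graph (NAG). As in the necessity proof of [3], a NAG may be an entire component of the published graph. If the published graph is connected, such a NAG locates the target exactly up to an automorphism. We follow [3] in treating the two targets as independent and uniform among the vertices that match their NAGs.

### 1.2 Targets of Protection

Definition 4 of [3] calls a graph *$k$-secure* if the adversary's confidence is at most $1/k$ in two kinds of statement:

1. a target owns a particular vertex (NodeInfo);
2. two targets are joined by a path of a specified length $p$ (LinkInfo).

The path may be read as a shortest path or as any simple path, and our results on connected $k$-secure graphs hold for both readings. We do not study the stronger demand that the existence of any path be hidden, which no connected graph can meet.

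*Example 1.* On a cycle with $n\ge 2k+1$ vertices, all vertices look alike. For each $p$, at most two of the other $n-1$ vertices are reached from a given vertex by a simple path of length $p$. The cycle is therefore $k$-secure, even against an adversary who uses the fact that the targets are distinct. It is connected, so it is not $k$-isomorphic for $k\ge2$. □

Thus Theorem 3 of [3] fails when the path length is specified. Its proof moves both targets by the same automorphism, whereas two NAGs locate them only up to two independent automorphisms.

*Example 2.* A graph that hides distances need not be long and thin. In the $d$-dimensional hypercube, any given distance occurs with probability at most $\binom{d}{\lfloor d/2\rfloor}2^{-d}\le1/\sqrt d$, although the diameter is logarithmic in the number of vertices. □

### 1.3 Related Work

Zou, Chen and Özsu [15] protect identities through automorphisms. Mauw et al. [10] show that the definition in [15] is weaker than intended. Nobari et al. [12] introduce $L$-opacity, which limits the adversary's confidence in short linkages. We know of no earlier structure theorem for graphs that hide all distances between orbits.

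Several results describe symmetric graphs with sparse cuts. DeVos and Mohar [7] show that a vertex-transitive graph with a small vertex separator and large diameter is ring-like, unless the separated set is small. Christofides, Hladký and Máthé [4] decompose dense vertex-transitive graphs into isomorphic, well-connected blocks. Christoph, Hunter and Sudakov [5] give a recent block decomposition for sparser vertex-transitive graphs. These blocks are permuted by the automorphism group, so their number cannot be prescribed. Das, Pokrovskiy and Sudakov [6] split large connected cubic graphs into two isomorphic induced subgraphs, without asking for a sparse cut.

The closest results in spirit are the quasi-tilings of amenable groups by Ornstein and Weiss [13] and a theorem of Newman and Sohler [11]. The latter says that bounded-degree hyperfinite graphs with similar local statistics are close in edit distance. Both use pieces of bounded size with small boundary. Our graphs need not have such pieces, and their degrees are unrestricted.

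We borrow three ideas. Using spheres as sparse cuts is standard; see [1] for the relation between concentrated distances and expansion. Matching two sets of equal measure greedily by group elements is the classical exhaustion argument of orbit equivalence theory [9]. The stability of a greedy matching over many random rounds is the mechanism behind the worker–task assignment of Berger et al. [2]. We combine these to control the total edge boundary of the matched pieces in all orbits at once.

### 1.4 Challenges and Contributions

Sparse cuts alone do not make the parts isomorphic. The parts are not images of one another under automorphisms, and the automorphism group need not have a subgroup whose action provides $j$ copies. Moreover, the graph may have arbitrarily many orbits, each of which must be divided evenly.

Assume throughout that $j\ge2$ divides the number of vertices. Our contributions are as follows.

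1. For $j\le k$, every $k$-distance-secure graph with $m$ edges is within $160\frac jk\log\frac{2k}j\,m$ edits of a $j$-isomorphic graph (Theorem 5). In a connected graph it is enough that the distances from *one* vertex are hidden.
2. Some connected $k$-secure graphs need $\frac13\min\{j/k,1\}\,m$ edits (Theorem 1). Hence the threshold $j=o(k)$ is exact (Corollary 1).
3. With deletions alone, $O(\frac jk\log j\log k)\,m$ suffice (Theorem 5). Some disconnected $k$-distance-secure graphs need $\Omega(\frac jk\log\log\frac kj)\,m$ deletions (Theorem 2).
4. If a vertex-transitive graph has a partition into $j$ equal parts that cuts $w\ge1$ edges, it is within $O(w\log\frac{2m}w)$ edits of a $j$-isomorphic graph (Corollary 3). The constant is absolute.

Section 2 defines the problem and gives the lower bounds. Section 3 states the main theorems and derives their consequences. Section 4 gives the constructions that complete the proofs, and Section 5 concludes.

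## 2. PRELIMINARIES AND PROBLEM DEFINITION

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and $m$ edges, and let $d$ be its distance function. Logarithms written $\log$ have base 2, and $k\ge2$ is an integer. For $X\subseteq V$, let $\partial X$ be the set of edges with exactly one end in $X$. Let $e(X)$ be the number of edges inside $X$, and let $\mathrm{vol}(X)$ be the sum of the degrees in $X$.

Let $\Gamma=\mathrm{Aut}(G)$, and let $\gamma$ be a uniformly random element of $\Gamma$. For a vertex $v$ and an edge $e=xy$, define

$$\rho_v(X)=\Pr[\gamma v\in X],\qquad \delta_e(X)=\Pr[\mathbf 1_X(\gamma x)\ne\mathbf 1_X(\gamma y)].$$

Thus $\rho_v(X)$ is the density of $X$ in the orbit of $v$. Both quantities are unchanged when $X$ is replaced by $gX$ with $g\in\Gamma$. Averaging $\mathrm{vol}(\gamma^{-1}X)=\mathrm{vol}(X)$ and $|\partial(\gamma^{-1}X)|=|\partial X|$ over $\gamma$ gives

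$$\mathrm{vol}(X)=\sum_{v\in V}\deg(v)\rho_v(X),\qquad|\partial X|=\sum_{e\in E}\delta_e(X).\tag{1}$$

*Definition* 1 (DISTANCE SECURITY). *A sphere about $a\in V$ is a set $\{x:d(a,x)=p\}$ with $p\ge0$ an integer. The graph $G$ is $k$-distance-secure if $\rho_v(S)\le1/k$ for every sphere $S$ and every vertex $v$.*

This says that an adversary who knows the orbits of two targets cannot confirm any finite distance with confidence above $1/k$. The case $p=0$ says that every orbit has at least $k$ vertices.

LEMMA 1. *Every connected $k$-secure graph is $k$-distance-secure.*

PROOF. The vertices matching the NAG $(G,a)$ are those in the orbit of $a$. NodeInfo security therefore gives the case $p=0$.

For $p\ge1$, take independent uniform vertices from the orbits of $a$ and $v$. They are at distance $p$ with probability $\Pr[d(a,\gamma v)=p]$. This probability can only increase if we condition on their being distinct, or ask for any simple path of length $p$. By LinkInfo security it is at most $1/k$. □

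*Definition* 2 (ISOMORPHISM COST). *A graph is $j$-isomorphic if it is the disjoint union of $j$ isomorphic graphs, which need not be connected. Let $\mathrm{iso}_j(G)$ be the least number of edge additions and deletions that make $G$ $j$-isomorphic. Let $\mathrm{del}_j(G)$ be the least number of deletions alone that do so.*

Whenever we use this notation, $j\ge2$ divides $n$.

*Definition* 3 (PROBLEM DEFINITION). *Determine $\Delta(j,k)$, the supremum of $\mathrm{iso}_j(G)/m$ over all $k$-distance-secure graphs $G$ with $m\ge1$ and $j\mid n$.*

THEOREM 1 (LOWER BOUND). *For all $j,k\ge2$ there is a connected $k$-secure graph $G$ with $\mathrm{iso}_j(G)\ge\frac13\min\{j/k,1\}\,m$.*

PROOF. Let $n$ be the least multiple of $j$ that is at least $2k+1$, and take the cycle of Example 1. Then $m=n\le3\max\{j,k\}$. Every partition of a cycle into $j$ nonempty parts cuts at least $j$ edges, so $\mathrm{iso}_j(G)\ge j$. □

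If edges may not be added, a bound linear in $j/k$ is impossible.

THEOREM 2 (DELETION LOWER BOUND). *For $j\ge3$, let $G$ consist of $j-1$ disjoint cycles of length $j$, and let $k=j(j-1)/2$. Then $G$ is $k$-distance-secure, and as $j\to\infty$,*

$$\mathrm{del}_j(G)\ge\Big(\frac12-o(1)\Big)\frac jk\Big(\log\log\frac kj\Big)m.$$

The proof is in the Appendix.

## 3. APPROXIMATE NECESSITY

We first observe that isomorphic copies give distance security even after they are joined into a ring.

THEOREM 3 (SOUNDNESS). *Every $k$-isomorphic graph is $k$-distance-secure. So is the connected graph obtained from $2k$ copies of a connected rooted graph by joining their roots in a cycle.*

PROOF. In a $k$-isomorphic graph, each sphere lies in one copy and each orbit meets all copies equally.

For the ring, let $a$ lie in copy $0$, whose root is $r$. Let $x_0,\dots,x_{2k-1}$ be the copies of one vertex, in cyclic order, and put $\ell=d(a,r)+d(r,x_0)$. Then $d(a,x_0)\le\ell$, while $d(a,x_i)=\ell+\min\{i,2k-i\}$ for $i\ne0$. A sphere about $a$ thus contains at most two of these $2k$ vertices. Every orbit is a disjoint union of such sets of $2k$ vertices. □

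The converse has two steps. The first cuts all orbits at the same proportions, using few edges.

LEMMA 2 (LAYERS). *Suppose that $G$ is $k$-distance-secure, or that $G$ is connected and the condition of Definition 1 holds for the spheres about one vertex. For every $j\ge2$ there are sets $\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_j=V$ such that, for all $i$ and $v$,*

$$\frac ij\le\rho_v(L_i)\le\frac ij+\frac1k,\qquad|\partial L_i|\le\frac{2m}k.$$

PROOF. Choose a root in each component, using the given vertex in the second case. List the nonempty spheres about the roots, component by component and in order of radius. Let $f(v)$ be the position in this list of the sphere containing $v$. Then $|f(x)-f(y)|\le1$ on every edge, and $\Pr[f(\gamma v)=p]\le1/k$ for all $v$ and $p$.

Fix $0<i<j$. Let $t_v$ be the least integer $t$ with $\Pr[f(\gamma v)\le t]\ge i/j$. This number depends only on the orbit of $v$. Put $L_i=\{v:f(v)\le t_v\}$. These sets are nested, and the minimality of $t_v$ gives the stated densities.

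Let $e=xy$ be an edge. Since $|f(\gamma x)-f(\gamma y)|\le1$ for every $\gamma$, we have $|t_x-t_y|\le1$. If $\gamma x\in L_i$ and $\gamma y\notin L_i$, then $t_y\le f(\gamma x)\le t_x$. This event has probability at most $(t_x-t_y+1)/k$. The reverse event has probability at most $(t_y-t_x+1)/k$. Hence $\delta_e(L_i)\le2/k$, and (1) completes the proof. □

The second step shows that the parts of any such partition are nearly isomorphic. It applies to every graph and is proved in Section 4.2.

THEOREM 4 (BALANCED PARTITIONS). *Let $T\ge j$ be an integer. Let $S_1,\dots,S_j$ be a partition of $V$ with $|\rho_v(S_i)-1/j|\le1/T$ for all $v$ and $i$. If $c$ edges join different parts, then*

$$\mathrm{iso}_j(G)\le67\,c\log\frac{2T}j+\frac{19\,jm}T.$$

THEOREM 5 (APPROXIMATE NECESSITY). *Let $2\le j\le k$ and $j\mid n$. Suppose that $G$ is $k$-distance-secure, or that $G$ is connected and the condition of Definition 1 holds for the spheres about one vertex. Then*

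$$\text{(a)}\quad\mathrm{iso}_j(G)\le160\,\frac jk\Big(\log\frac{2k}j\Big)m,\qquad\qquad\text{(b)}\quad\mathrm{del}_j(G)\le210\,\frac jk(\log j)(\log k)\,m.$$

PROOF. For (a), put $S_i=L_i\setminus L_{i-1}$, with $L_i$ from Lemma 2. Each $S_i$ has density within $1/k$ of $1/j$ in every orbit. An edge between different parts lies in some $\partial L_i$, so $c\le2jm/k$. Now apply Theorem 4 with $T=k$. Part (b) is proved in Section 4.3. □

COROLLARY 1 (THRESHOLD). *For $2\le j\le k$,*

$$\frac j{3k}\le\Delta(j,k)\le160\,\frac jk\log\frac{2k}j.$$

*For any function $j=j(k)\ge2$, we have $\Delta(j,k)\to0$ as $k\to\infty$ if and only if $j=o(k)$. Both statements remain true if the supremum is taken only over connected $k$-secure graphs.*

PROOF. Combine Lemma 1 with Theorems 1 and 5(a). □

We can now compare the publisher's options on an arbitrary input network.

COROLLARY 2 (PUBLICATION COST). *Let $2\le j\le k$, let $j\mid n$, and put $\varepsilon=160\frac jk\log\frac{2k}j$.*

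1. *If $D$ edits make $G$ $k$-distance-secure, then $\mathrm{iso}_j(G)\le(1+\varepsilon)D+\varepsilon m$.*
2. *If $G$ is connected and $2k\mid n$, then at most $2\,\mathrm{iso}_{2k}(G)+1$ edits make it a connected $k$-distance-secure graph.*

PROOF. In (1), the edited graph has at most $m+D$ edges. Apply Theorem 5(a) to it.

In (2), take an optimal $2k$-isomorphic graph. It has $C\le\mathrm{iso}_{2k}(G)+1$ components. Add $C-2k$ edges, identically in all copies, to make each copy connected. Then add the $2k$ edges of the ring in Theorem 3. □

So when $j=o(k)$, no method of achieving $k$-distance-security saves more than $o(m)$ edits over $j$-isomorphism. Here we may assume $D\le m$, since deleting every edge is secure when $n\ge k$.

Theorem 4 also has a consequence that does not mention privacy.

COROLLARY 3 (VERTEX-TRANSITIVE GRAPHS). *Let $G$ be vertex-transitive and $j\mid n$. Let $w$ be the least number of edges cut by a partition into $j$ parts of equal size. Then*

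$$w\le\mathrm{iso}_j(G)\le160\,w\log\frac{2m}w,$$

*where the right side is read as $0$ if $w=0$.*

PROOF. The $j$ copies of a $j$-isomorphic graph form an equal partition of $V$, and every edge of $G$ between them must have been deleted. This gives the lower bound.

Since there is only one orbit, an equal partition satisfies the hypothesis of Theorem 4 for every $T\ge j$. If $w>0$, take $T=\lceil jm/w\rceil\le2jm/w$ and use $\log(4m/w)\le2\log(2m/w)$. If $w=0$, let $T\to\infty$. □

## 4. ALGORITHM

### 4.1 Matching Two Sets by Automorphisms

Both constructions use the following procedure. It cuts most of $A$ into pieces and moves each piece into $B$ by one automorphism.

**Algorithm 1 Random Matching**

```
Input: sets A, B of vertices and an integer T ≥ 1.
1. A_0 ← A;  B_0 ← B;
2. for t = 1, ..., T
3.     choose g_t uniformly from Γ, independently of the past;
4.     P_t ← { a in A_{t-1} : g_t(a) in B_{t-1} };
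5.     match each a in P_t to g_t(a);
6.     A_t ← A_{t-1} \ P_t;  B_t ← B_{t-1} \ g_t(P_t);
```

An edge inside a piece $P_t$ is mapped to an edge, so we must bound the boundaries of the pieces. The unmatched sets shrink, and their combined boundary never grows. As a result, the $T$ pieces together have only logarithmically more boundary than $A$ and $B$.

LEMMA 3. *Let $0<\theta\le1$. Suppose that $\rho_v(A)\le\theta$ and $|\rho_v(A)-\rho_v(B)|\le2/T$ for every $v$. Then*

$$\mathbb E\big[\mathrm{vol}(A_T)+\mathrm{vol}(B_T)\big]\le\frac{8m}T,\tag{2}$$

$$\mathbb E\sum_{t=1}^T|\partial P_t|\le2\big(|\partial A|+|\partial B|\big)\big(3+\ln(1+\theta T)\big).\tag{3}$$

PROOF. *The unmatched sets shrink.* Fix $v$, and write $\alpha_t=\rho_v(A_t)$, $\beta_t=\rho_v(B_t)$ and $\nu_t=\min\{\alpha_t,\beta_t\}$. Round $t$ subtracts $\rho_v(P_t)$ from both densities, so their difference is constant. Given the past, $\rho_v(P_t)$ has expectation $\alpha_{t-1}\beta_{t-1}\ge\nu_{t-1}^2$. By Jensen's inequality,

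$$\mathbb E\nu_t\le\mathbb E\nu_{t-1}-(\mathbb E\nu_{t-1})^2.$$

Hence $1/\mathbb E\nu_t$ increases by at least 1 in each round while it is finite. It follows that

$$\mathbb E\nu_t\le\frac1{t+1/\theta},\qquad\mathbb E\alpha_t,\ \mathbb E\beta_t\le\frac1{t+1/\theta}+\frac2T.\tag{4}$$

In particular $\mathbb E[\alpha_T+\beta_T]\le2\,\mathbb E\nu_T+2/T\le4/T$. Together with (1), this gives (2).

*Their boundary does not grow.* Fix an edge $e=xy$ and put $C=g_t^{-1}B_{t-1}$. The indicators of $A_t$ and $g_t^{-1}B_t$ are the positive and negative parts of $\mathbf 1_{A_{t-1}}-\mathbf 1_C$. For real $p,q$ we have $|p^+-q^+|+|p^--q^-|=|p-q|$. Apply this to the values at $\gamma x$ and $\gamma y$, use the triangle inequality, and average over $\gamma$. Since $\delta_e$ is invariant under $\Gamma$, we obtain, for every outcome of the algorithm,

$$\delta_e(A_t)+\delta_e(B_t)\le\delta_e(A_{t-1})+\delta_e(B_{t-1})\le\dots\le\delta_e(A)+\delta_e(B).\tag{5}$$

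*The boundary of a piece.* Write $A'=A_{t-1}$, $B'=B_{t-1}$ and $g=g_t$. Since $\mathbf 1_{P_t}(z)=\mathbf 1_{A'}(z)\mathbf 1_{B'}(gz)$,

$$|\mathbf 1_{P_t}(\gamma x)-\mathbf 1_{P_t}(\gamma y)|\le|\mathbf 1_{A'}(\gamma x)-\mathbf 1_{A'}(\gamma y)|\,\mathbf 1_{B'}(g\gamma x)+\mathbf 1_{A'}(\gamma y)\,|\mathbf 1_{B'}(g\gamma x)-\mathbf 1_{B'}(g\gamma y)|.$$

The elements $\gamma$ and $g\gamma$ are independent and uniform in $\Gamma$. Therefore, by (5),

$$\mathbb E[\delta_e(P_t)\mid\text{past}]\le\delta_e(A')\rho_x(B')+\rho_y(A')\delta_e(B')\le\big(\delta_e(A)+\delta_e(B)\big)\big(\rho_x(B')+\rho_y(A')\big).$$

The first factor on the right is not random. By (4), the expectations of the second factor, summed over $t$, total at most

$$2\sum_{t=0}^{T-1}\Big(\frac1{t+1/\theta}+\frac2T\Big)\le2\big(\theta+\ln(1+\theta T)+2\big).$$

Summing over $e$ and using (1) proves (3). □

### 4.2 From a Partition to Isomorphic Copies

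We choose one part as a template and install a copy of it in place of every other part.

PROOF OF THEOREM 4. Put $\theta=1/j+1/T\le1$. The boundaries of the parts have total size $2c$, so we may number the parts so that $|\partial S_1|\le2c/j$. By (1),

$$2m(1/j-1/T)\le\mathrm{vol}(S_1)\le2m\theta.$$

We also have $|S_1|\le\theta n$.

*The template.* If $|S_1|\le n/j$, let $R=S_1$. Otherwise let $R$ consist of $n/j$ vertices of largest degree in $S_1$. In both cases

$$\mathrm{vol}(S_1\setminus R)\le\Big(1-\frac1{j\theta}\Big)2m\theta=\frac{2m}T.$$

Since $e(R)\ge\frac12(\mathrm{vol}(S_1)-|\partial S_1|)-\mathrm{vol}(S_1\setminus R)$, it follows that

$$m-j\,e(R)\le c+\frac{3jm}T.\tag{6}$$

*The copies.* For each $i\ge2$, run Algorithm 1 on $(S_1,S_i,T)$. Let $\psi_i$ be the resulting partial injection into $S_i$, restricted to $R$. Let $\psi_1$ be the identity on $R$. The images are disjoint and $j|R|\le n$. We can therefore extend these maps arbitrarily to injections $\psi_i:R\to V$ with disjoint images.

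Let $H$ be the graph on $V$ whose edges are the images of the edges of $G[R]$ under $\psi_1,\dots,\psi_j$. The $n-j|R|$ unused vertices are isolated, and their number is divisible by $j$. Hence $H$ is $j$-isomorphic.

*The cost.* For $i\ge2$, the map $\psi_i$ sends an edge of $G[R]$ to an edge of $G$ whenever both ends lie in one piece $P_t$ of run $i$. Thus at most $\Lambda$ edges of $H$ are missing from $G$, where $\Lambda$ is the sum of $\mathrm{vol}(A_T)+\sum_t|\partial P_t|$ over all runs. We have $\sum_{i\ge2}(|\partial S_1|+|\partial S_i|)\le4c$, so Lemma 3 gives

$$\mathbb E\Lambda\le8c\big(3+\ln(2+T/j)\big)+\frac{8jm}T.$$

The graph $H$ has $j\,e(R)$ edges, so its edit distance from $G$ is at most $m-j\,e(R)+2\Lambda$. By (6), the expectation of this distance is at most

$$c\big(49+16\ln(2+T/j)\big)+\frac{19jm}T.$$

Finally, $49+16\ln(2+u)\le67\log(2u)$ for $u\ge1$. □

### 4.3 Publishing Only True Edges

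If edges may not be added, a defect in one copy forces a deletion in all $j$ copies. The $j-1$ separate matchings above would then lose another factor of $j$. We instead fold the layers onto one another, using only $O(\log j)$ matchings.

Put $n_0=j$. While $n_{s-1}>1$, let $n_s=n_{s-1}/2$ if $n_{s-1}$ is even, and $n_s=n_{s-1}-1$ otherwise. This reaches $n_q=1$ after $q\le2\log j$ steps. The *model tree* has nodes $1,\dots,j$ and root $1$. A node $\ell$ with $n_s<\ell\le n_{s-1}$ has *zone* $s$ and is the *$s$-child* of $\ell-n_s$. The root has zone $q+1$.

*Example 3.* For $j=6$ the sequence is $6,3,2,1$. Step 1 attaches $4,5,6$ to $1,2,3$. Step 2 attaches $3$ to $1$, and step 3 attaches $2$ to $1$. □

PROOF OF THEOREM 5(b). Take the sets $L_i$ of Lemma 2. For $1\le s\le q$, put

$$X_s=L_{n_{s-1}}\setminus L_{n_s},\qquad Y_s=L_{n_{s-1}-n_s}.$$

These sets are disjoint. Their densities in any orbit differ by at most $2/k$, and $|\partial X_s|+|\partial Y_s|\le6m/k$. Run Algorithm 1 on $(X_s,Y_s,k)$, and write $g_{s,t}$ and $P_{s,t}$ for its automorphisms and pieces. A matched vertex of $X_s$ becomes the *$s$-child* of its partner. Let $U$ be the set of vertices left unmatched in at least one run in which they take part.

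*The forest.* Give zone $s$ to the vertices of $X_s$, and zone $q+1$ to those of $L_1$. For a halving step, $Y_s$ consists of all zones above $s$. For any other step, $Y_s$ is zone $q+1$. The same rule determines which model nodes have an $s$-child.

A parent has a larger zone than its child, so the matchings form a forest. Each tree embeds in the model tree and thus has at most $j$ vertices. Each tree also lies within one orbit. A tree that avoids $U$ is a full copy of the model, with root in $L_1$. We call such a tree *complete*, and each of its vertices has a *position* in $\{1,\dots,j\}$.

*The published graph.* The *signature* of a vertex records its zone and, for every $s$, the round in which it was matched in run $s$, if any. The *type* of a complete tree is its list of signatures in order of position. Label each vertex of a complete tree by its position and the type of its tree. Keep exactly the edges whose ends have the same label. Unlabeled vertices become isolated.

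A type $\tau$ determines automorphisms $h_{\tau,1},\dots,h_{\tau,j}$ as follows. Let $h_{\tau,1}$ be the identity. If $\ell$ is the $s$-child of $\ell'$, and $\tau$ says that it was matched in round $t$, put $h_{\tau,\ell}=g_{s,t}^{-1}h_{\tau,\ell'}$.

In a tree of type $\tau$ with root $r$, the vertex at position $\ell$ is $h_{\tau,\ell}r$. Let $R_\tau$ be the set of roots of type $\tau$. The vertices labeled $(\ell,\tau)$ form the set $h_{\tau,\ell}R_\tau$, which induces a copy of $G[R_\tau]$. The number of unlabeled vertices is divisible by $j$. Hence the published graph is $j$-isomorphic.

*Charging the deletions.* Call an edge *rough* if its ends have different signatures, and let $N$ be the number of rough edges. We count ordered deleted edges $(x,y)$.

Every incomplete tree meets $U$, and all its vertices have the same degree. So at most $j\,\mathrm{vol}(U)$ ordered edges begin in an incomplete tree.

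Now let $x$ have label $(i,\tau)$. For each position $\ell$, put

$$x_\ell=h_{\tau,\ell}h_{\tau,i}^{-1}x,\qquad y_\ell=h_{\tau,\ell}h_{\tau,i}^{-1}y.$$

The vertices $x_\ell$ form the tree of $x$, and every $x_\ell y_\ell$ is an edge of $G$.

Suppose that none of these edges is rough. Then $y_1\in L_1$. If $x_\ell$ is the $s$-child of $x_{\ell'}$ and was matched in round $t$, then $y_\ell\in X_s$ was also matched in round $t$. Its partner is $g_{s,t}y_\ell=y_{\ell'}$. The vertices $y_\ell$ therefore form a complete tree of type $\tau$, with $y$ at position $i$. But then $xy$ would have been kept.

So some $(x_\ell,y_\ell)$ is rough, and we charge $(x,y)$ to it. Given this ordered rough edge, there are at most $j$ choices of $x$ in the tree of $x_\ell$. Each choice determines $h_{\tau,\ell}h_{\tau,i}^{-1}$ and hence $y$. Twice the number of deleted edges is thus at most $2jN+j\,\mathrm{vol}(U)$.

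*The expectation.* A rough edge lies in one of the sets $\partial L_{n_s}$, $\partial P_{s,t}$ or $\partial(g_{s,t}P_{s,t})$. Lemma 3 with $\theta=1$ gives

$$\mathbb EN\le q\,\frac mk\Big(2+24\big(3+\ln(1+k)\big)\Big),\qquad\mathbb E\,\mathrm{vol}(U)\le\frac{8qm}k.$$

The expected number of deletions is therefore at most $jq\frac mk\big(78+24\ln(1+k)\big)$. For $k\ge2$ the last factor is at most $105\log k$, and $q\le2\log j$. □

### 4.4 Analysis and Discussion

The proofs place no restriction on the degrees, the number of orbits or the structure of $\Gamma$. In particular, automorphisms may have fixed points.

Given generators of $\Gamma$, its orbits and uniform random elements can be computed in polynomial time [14]. Since $k\le n$, both constructions for Theorem 5 then run in polynomial time and meet their bounds in expectation. We make no claim about the time needed to find the generators.

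Our constants are not optimized, and the upper bounds are informative only when $k/j$ is large. The hypothesis concerns all distances from a vertex, so the results do not apply to models that hide only short linkages, such as [12].

## 5. CONCLUSIONS

When LinkInfo concerns paths of a specified length, a connected graph can be $k$-secure, so exact $k$-isomorphism is not necessary. An approximate form of the necessity claim in [3] nevertheless holds. A $k$-distance-secure graph is within a vanishing fraction of edits of a $j$-isomorphic graph whenever $j=o(k)$ divides its order, and this range cannot be enlarged.

Two gaps remain. We do not know whether the logarithm in Theorem 5(a) is needed. For deletions alone, some unbounded factor beyond $j/k$ is needed, but we have not determined its order.

## 7. APPENDIX

PROOF OF THEOREM 2. The graph is vertex-transitive, with $n=m=j(j-1)=2k$, and its spheres have at most two vertices. Hence it is $k$-distance-secure. Also $jm/k=2j$ and $k/j=(j-1)/2$. It therefore suffices to prove $\mathrm{del}_j(G)\ge(1-o(1))\,j\log\log j$.

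A $j$-isomorphic spanning subgraph contains no cycle, because there are only $j-1$ cycles available. Each copy therefore consists of some number $t$ of paths, possibly single vertices, and exactly $jt$ edges have been deleted. Write the numbers of vertices of these paths as $jx_1\ge\dots\ge jx_t$. Then $x_h\ge1/j$ and $\sum_hx_h=1-1/j$.

We combine the cutting-stock linear program [8] with a doubly exponential recursion of the kind familiar from Egyptian fractions. For $1\le i\le t$, an *$i$-pattern* is a vector $c\in\mathbb Z_{\ge0}^i$ with $\sum_{h\le i}c_hx_h\le1$. Define

$$\lambda_i=\min\Big\{\sum_cy_c:\ y\ge0,\ \sum_cy_c\,c=(1,\dots,1)\Big\},$$

where $c$ ranges over the $i$-patterns. Put $\lambda_0=0$ and $\Pi_i=x_1\cdots x_i$, with $\Pi_0=1$.

Each of the $j-1$ cycles supplies an $i$-pattern, by counting its paths of the first $i$ kinds. Giving each of these weight $1/j$ shows that $\lambda_i\le1-1/j$. Comparing total sizes gives $\lambda_t\ge\sum_hx_h$. Hence $\lambda_t=1-1/j$.

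For $i\ge1$ the unit vectors are patterns, so the constraints have full rank. A basic optimal solution then shows that $\lambda_i$ is an integer divided by the determinant of a nonsingular $i\times i$ matrix of patterns. The entries in row $h$ are at most $1/x_h$, so this determinant has absolute value at most $i!/\Pi_i$. Since $\lambda_i<1$,

$$1-\lambda_i\ge\Pi_i/t!\qquad(0\le i\le t).\tag{7}$$

For $h>i$, the pattern consisting of $\lfloor1/x_h\rfloor$ paths of kind $h$ covers coordinate $h$ with weight $1/\lfloor1/x_h\rfloor\le2x_h$. Thus $\lambda_t\le\lambda_i+2t\,x_{i+1}$ for $i<t$. Combining this with (7),

$$\Pi_i/t!\le1-\lambda_i\le1/j+2t\,x_{i+1}\le3t\,x_{i+1}.$$

With $K=3t\cdot t!$, this says $\Pi_{i+1}\ge\Pi_i^2/K$. By induction, $\Pi_t\ge K^{-(2^t-1)}$. The case $i=t$ of (7) now gives $1/j\ge K^{-2^t}$. Therefore

$$\log\log j\le t+\log\log K=t+O(\log(t+1)),$$

and so $t\ge(1-o(1))\log\log j$. □
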